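\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=3cm]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\vv}{\mathsf{v}}
\newcommand{\m}{\boldsymbol{m}}
\newcommand{\dd}{\boldsymbol{d}}
\newcommand{\Be}{\mathrm{Beta}}
\newcommand{\TW}{F_{\mathrm{GUE}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Tracy--Widom limits for random walks in a Dirichlet environment on the directed triangular lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the random walk on $\Z^2$ with steps $(1,0)$, $(1,1)$ and $(0,1)$ whose transition vectors are i.i.d.\ and Dirichlet distributed. For all values of the three parameters and every atypical direction inside the quadrant, we find the exponential decay rate of the quenched tail probabilities and prove that their logarithms have GUE Tracy--Widom fluctuations of order $n^{1/3}$. The proof uses a beta analogue of McKinlay's gamma condition for random stochastic matrices, and an interpolation that reduces the theorem to one case of a result of Barraquand and Corwin (2017).
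\end{abstract}

\section{Introduction}

Let $\omega(u)=(\omega_1(u),\omega_2(u),\omega_3(u))$, $u\in\Z^2$, be i.i.d.\ Dirichlet vectors with parameters $(a,b,c)$. Given this environment, a walk starts at the origin and jumps from $u$ to $u+(1,0)$, $u+(1,1)$ or $u+(0,1)$ with probabilities $\omega_1(u)$, $\omega_2(u)$ and $\omega_3(u)$. We are interested in the quenched probabilities
\begin{equation}\label{e_P}
P(m,n):=P^{\omega}(\text{the walk reaches height $n$ at an abscissa}\le m)
\end{equation}
when $m/n$ tends to a limit below the typical value $(a+b)/(b+c)$. These are also partial row sums of a product of independent block diagonal stochastic matrices, with blocks distributed as
\begin{equation}\label{e_X}
X=\begin{pmatrix}1-\omega_1&\omega_1\\ \omega_3&1-\omega_3\end{pmatrix}.
\end{equation}

Chamayou and Letac \cite{CL} showed that products of stochastic matrices with independent Dirichlet rows and balanced parameters have Dirichlet limits. McKinlay \cite{McK} found that what matters is the action of the matrix on a vector of independent gamma variables, and that the rows may well be dependent. The matrix \eqref{e_X} is an example. Its rows are dependent, but it maps independent gamma variables with shapes $(a+b,b+c)$ to independent gamma variables with shapes $(b+c,a+b)$.

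Such identities describe the typical entries of a product. The exponentially small entries are harder to study. They are expected to obey the Kardar--Parisi--Zhang (KPZ) universality conjecture, and in an exactly solvable model one hopes for the following.
\begin{itemize}
\item[{[\textbf{A1}]}] There are explicit stationary harmonic functions for all atypical directions.
\item[{[\textbf{A2}]}] The exponential decay rate of \eqref{e_P} is explicit.
\item[{[\textbf{A3}]}] The centred logarithm of \eqref{e_P}, divided by $n^{1/3}$, has a Tracy--Widom limit.
\end{itemize}
The known example is the beta random walk, which has two steps and corresponds to $b=0$. Barraquand and Corwin \cite{BC} introduced it, found the rate, and proved [\textbf{A3}] for uniform weights in a cone of directions near an axis. Other parameters, again in a restricted cone, were treated in \cite{Kor,OPR}. Property [\textbf{A1}] is due to Bal\'azs, Rassoul-Agha and Sepp\"al\"ainen \cite{BRS}. Chaumont and Noack \cite{CN} showed, under regularity assumptions, that there are just four stationary two-step polymer models of this kind. For general two-step environments in directions that approach an axis, see \cite{GRSZ}. Dirichlet walks with steps $e_1,\dots,e_{d+1}$ in $\Z^{d+1}$ are studied in \cite{BHL}.

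In this paper we prove [\textbf{A1}]--[\textbf{A3}] for the three-step walk, for all Dirichlet parameters and all atypical directions inside the quadrant. To our knowledge, none of these properties was known when $b>0$. No relation between $a$, $b$ and $c$ is needed. By Euler's formula, a translation invariant simple planar graph on $\Z^2$ has at most three edges per site, so three steps is the most that planarity allows.

The starting point is that \eqref{e_X} is a product of two one-row matrices of the kind used in the polling model of \cite{Letac} and \cite[Section 4.3]{McK}. Each factor turns out to preserve independent beta \emph{ratios} as well as independent gamma increments, which gives [\textbf{A1}]. The factors also satisfy braid relations, so rows and columns with different parameters can be reordered. We then deform any model into any other, one line at a time, and show that a line affects the centred limit only through two cumulants. Thus a single known instance of [\textbf{A3}] implies all the others. We use no Fredholm determinants, and so avoid the contour deformations that restrict the directions in \cite{BC,OPR}.

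Several ingredients have precedents. The factorisation is a probabilistic counterpart of Derkachov's factorisation of the $\mathfrak{sl}_2$ $R$-matrix \cite{Der}. Parameter symmetries of the beta polymer appear in \cite{Pet,Kor}, and a related recursion, whose weights depend on the solution, appears in \cite{CMP}. The time reversal in Lemma~\ref{l_swap} extends that of \cite{BRS}. Identity \eqref{e_mgf} is of the type found in \cite{Rains,EJS}; see also \cite{LS}. Comparison with a solvable model was used in \cite{KQ,OPR} for vanishing disorder and in \cite{QS} for exclusion processes. The dyadic argument in Lemma~\ref{l_key} is modelled on the second order Boltzmann--Gibbs principle of \cite{GJ}.

The results are stated in Section~\ref{S_res} and proved in Section~\ref{S_proofs}. Section~\ref{S_app} treats a random exchange model and the extreme member of a large population of walkers.

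\section{Notation and Main Results}\label{S_res}

Let $\mathcal S_3$ be the simplex of probability vectors of length three, and $D_{(a,b,c)}$ the Dirichlet distribution on it. A zero parameter means that the corresponding component vanishes. We write $\otimes$ for products of laws, $\Rightarrow$ for convergence in distribution, $\TW$ for the GUE Tracy--Widom law and $\psi$ for the digamma function. Inequalities between points of $\Z^2$ are componentwise, $|w|:=|w_1|+|w_2|$, and $e_1,e_2$ are the unit vectors.

A \emph{type} is an interval $\tau=[l,r]$ with $0<l<r$. We put $B_\tau:=\Be(l,r-l)$ and $\tau+s:=[l+s,r+s]$. If $\rho\sim B_\tau$, then the cumulants of $-\log\rho$ are
\[
\kappa_k(\tau):=(-1)^{k-1}\bigl(\psi^{(k-1)}(r)-\psi^{(k-1)}(l)\bigr)>0,\qquad k\ge1 .
\]
Throughout, $a,c>0$ and $b\ge0$. For $\theta>0$, define the horizontal and vertical types
\[
\hh:=[\theta,\ \theta+b+c],\qquad \vv:=[\theta+c,\ \theta+a+b+c],
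\]
the linear functions $K_k(w):=w_1\kappa_k(\hh)-w_2\kappa_k(\vv)$, and the constants
\begin{equation}\label{e_const}
\gamma:=\frac{\kappa_2(\vv)}{\kappa_2(\hh)},\qquad I:=-K_1(\gamma,1),\qquad \sigma:=\Bigl(\frac{K_3(\gamma,1)}{2}\Bigr)^{1/3}.
\end{equation}

The function $f:=-\psi''=2\sum_{j\ge0}(\,\cdot+j)^{-3}$ is strictly log-convex, and $\kappa_3(\tau)/\kappa_2(\tau)$ is the $f$-weighted mean over $\tau$ of the decreasing function $-f'/f$. Therefore
\begin{equation}\label{e_mono}
\frac{\gamma'(\theta)}{\gamma(\theta)}=\frac{\kappa_3(\hh)}{\kappa_2(\hh)}-\frac{\kappa_3(\vv)}{\kappa_2(\vv)}>0 .
\end{equation}
It follows that $\sigma>0$. As $\theta$ runs over $(0,\infty)$, $\gamma$ increases from $0$ to $(a+b)/(b+c)$. Also $I>0$, since $I'=-\gamma'\kappa_1(\hh)<0$ and $I\to0$ as $\theta\to\infty$.

Let $0<x<z<y$ be random variables with $(x/z,\,z/y)\sim B_\vv\otimes B_\hh$. For a random $\omega\in\mathcal S_3$ independent of them, put
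\begin{equation}\label{e_update}
z':=\omega_1x+\omega_2z+\omega_3y,
\end{equation}
and consider the condition
\begin{itemize}
\item[{[\textbf{C}]}] $(x/z',\,z'/y)\sim B_\hh\otimes B_\vv$.
\end{itemize}
The following two results concern the two-step walk.

\begin{theorem}[\cite{BRS}]\label{t_BRS}
If $b=0$ and $\omega\sim D_{(a,0,c)}$, then {\rm[\textbf{C}]} holds.
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.15]{BC}, with $\theta=1/4$}]\label{t_BC}
If $(a,b,c)=(1,0,1)$, then
\[
\frac{\log P(t,25t)+16t}{(256t/5)^{1/3}}\Rightarrow\TW\qquad\text{as }t\to\infty .
\]
\end{theorem}

In the terms of \cite{BC}, $P(t,25t)$ is the quenched probability that the walk with steps $\pm1$ is at or beyond $24t$ at time $26t$. Our results are as follows.

\begin{theorem}\label{t_char}
Let $a,c,\theta>0$ and $b\ge0$. A random $\omega\in\mathcal S_3$ satisfies {\rm[\textbf{C}]} iff $\omega\sim D_{(a,b,c)}$.
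\end{theorem}

\begin{theorem}\label{t_main}
Let $a,c,\theta>0$ and $b\ge0$, and let the environment be i.i.d.\ with law $D_{(a,b,c)}$. Let $m_n=\gamma n+O(n^{1/2})$ be integers.
\begin{itemize}
\item[\rm(i)] Almost surely, $\log P(m_n,n)=K_1(m_n,n)+O(n^{1/3}\log^{10}n)$. In particular, $n^{-1}\log P(m_n,n)\to-I$.
\item[\rm(ii)] As $n\to\infty$,
\[
\frac{\log P(m_n,n)-K_1(m_n,n)}{\sigma n^{1/3}}\Rightarrow\TW .
\]
\end{itemize}
\end{theorem}

\begin{remark}
Theorem~\ref{t_main} covers every $\gamma\in(0,(a+b)/(b+c))$. The opposite tail is obtained by interchanging the two axes, and with them $a$ and $c$.
\end{remark}

\begin{remark}
Relation \eqref{e_update} says that $(z'-x,\,y-z')=(z-x,\,y-z)X$, with $X$ from \eqref{e_X}. Take $y=1$, multiply by $\theta$ and let $\theta\to\infty$. Then [\textbf{C}] turns into the gamma condition of \cite[Theorem 3]{McK}, with shapes $(a+b,b+c)$ and $(b+c,a+b)$.
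\end{remark}

We finish the section by comparing constants. For $(a,b,c,\theta)=(1,0,1,1/4)$ one has $\kappa_k(\hh)=(k-1)!\,4^k$ and $\kappa_k(\vv)=(k-1)!\,(4/5)^k$. Hence $\gamma=1/25$, $K_1(1,25)=-16$ and $K_3(1,25)/2=256/5$. So Theorem~\ref{t_BC} is one case of Theorem~\ref{t_main}(ii). It is the only result about KPZ models that our proof assumes.

\section{Proofs}\label{S_proofs}

For types $\tau=[l,r]$ and $\tau'=[l',r']$, write $\tau\succeq\tau'$ if $l'\le l\le r'\le r$, and in that case put
\[
D(\tau,\tau'):=D_{(r-r',\ r'-l,\ l-l')}.
\]
Thus $D(\vv,\hh)=D_{(a,b,c)}$, and $D(\tau+s,\tau'+s)=D(\tau,\tau')$.

Think of $z-x$ and $y-z$ as the contents of two adjacent bins with types $\tau\succeq\tau'$. A \emph{swap} applies \eqref{e_update} with an independent $\omega\sim D(\tau,\tau')$ and interchanges the types. We also define two simpler moves on adjacent bins with types $[l,r]$ and $[l',r']$, where $l<r'$.
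\begin{itemize}
\item[$L$:] (for $l>l'$) the right bin passes a $\Be(l-l',r'-l)$ share of its content to the left bin, and $l,l'$ are interchanged.
\item[$R$:] (for $r>r'$) the left bin passes a $\Be(r-r',r'-l)$ share of its content to the right bin, and $r,r'$ are interchanged.
\end{itemize}
In both moves, a bin whose type shrinks from length $s$ to length $s'$ keeps a $\Be(s',s-s')$ share. Suppose that $l'<l<r'<r$. By the stick-breaking construction of the Dirichlet law, performing $L$ and $R$ in either order gives a swap.

\begin{lemma}\label{l_swap}
Let $\tau\succeq\tau'$ and $(x/z,\,z/y,\,\omega)\sim B_\tau\otimes B_{\tau'}\otimes D(\tau,\tau')$, and define $z'$ by \eqref{e_update}. Then $(x/z',\,z'/y)\sim B_{\tau'}\otimes B_\tau$. On a possibly enlarged probability space, there is a random $\check\omega\in\mathcal S_3$, independent of this pair, such that
\begin{equation}\label{e_rev}
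\frac1z=\frac{\check\omega_1}{x}+\frac{\check\omega_2}{z'}+\frac{\check\omega_3}{y}.
\end{equation}
\end{lemma}

\begin{proof}
We may take $y=1$. The density of $(x,z)$ is then proportional to
\begin{equation}\label{e_dens}
x^{l-1}(z-x)^{r-l-1}z^{l'-r}(1-z)^{r'-l'-1},\qquad 0<x<z<1 .
\end{equation}
For $0<s<z<t$, the substitution $1/z=(1-v)/s+v/t$ gives
\begin{equation}\label{e_sub}
\frac{(z-s)^{\alpha-1}(t-z)^{\beta-1}}{z^{\alpha+\beta}}\,dz=\frac{(t-s)^{\alpha+\beta-1}}{s^{\beta}t^{\alpha}}\,v^{\alpha-1}(1-v)^{\beta-1}\,dv .
\end{equation}

Apply $L$, and let $z^*\in(z,1)$ be the new middle value. The density of $(x,z,z^*)$ is proportional to
\[
x^{l-1}(1-z^*)^{r'-l-1}\cdot(z-x)^{r-l-1}(z^*-z)^{l-l'-1}z^{l'-r}.
\]
Use \eqref{e_sub} with $(s,t)=(x,z^*)$. It shows that $(x,z^*)$ has density \eqref{e_dens} with $l,l'$ interchanged. It also shows that $1/z$ is a convex combination of $1/x$ and $1/z^*$ whose weight is independent of $(x,z^*)$.

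For $R$ we have $z^*\in(x,z)$, and the density is proportional to
\[
x^{l-1}(z^*-x)^{r'-l-1}\cdot(z-z^*)^{r-r'-1}(1-z)^{r'-l'-1}z^{l'-r}.
\]
Now \eqref{e_sub} with $(s,t)=(z^*,1)$ gives \eqref{e_dens} with $r,r'$ interchanged, and writes $1/z$ as an independent convex combination of $1/z^*$ and $1$.

Composing the two moves proves the lemma when $l'<l<r'<r$. In the other cases, approximate the types by such ones and take a weak limit point of the laws of $(x,z,z',\omega,\check\omega)$. The marginal laws, both independence properties, and relations \eqref{e_update} and \eqref{e_rev} pass to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_char}]
Sufficiency is contained in Lemma~\ref{l_swap}. For necessity, let $\omega$ and $\tilde\omega$ both satisfy [\textbf{C}], and take $y=1$. By \eqref{e_dens}, given $x$, the variable $V:=(z-x)/(1-x)$ has density proportional to
\[
v^{a+b-1}(1-v)^{b+c-1}\bigl(1-(1-x)(1-v)\bigr)^{-(a+b+c)} .
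\]
Condition [\textbf{C}] fixes the conditional law of $(z'-x)/(1-x)=\omega_2V+\omega_3$. So, for each $k$, the polynomial $\ex(\omega_2v+\omega_3)^k-\ex(\tilde\omega_2v+\tilde\omega_3)^k$ integrates to zero against this density for almost every $x$. Expanding in powers of $1-x$, we see that it is orthogonal to all polynomials with respect to a beta weight, and so vanishes. Hence $(\omega_2,\omega_3)$ and $(\tilde\omega_2,\tilde\omega_3)$ have the same moments.
\end{proof}

The next lemma is a Yang--Baxter equation. A subscript $i$ means that a move acts on bins $i$ and $i+1$. Moves are independent and are listed in the order in which they are performed.

\begin{lemma}\label{l_YB}
Let three bins have types with $\tau_1\succeq\tau_2\succeq\tau_3$ and $\tau_1\succeq\tau_3$, and let $T_i$ denote a swap. Then the random $3\times3$ stochastic matrices $T_1T_2T_1$ and $T_2T_1T_2$ have the same law.
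\end{lemma}

\begin{proof}
Write $\tau_i=[l_i,r_i]$. By weak continuity we may assume that $l_3<l_2<l_1<r_3<r_2<r_1$. Every $L_i$ commutes in law with every $R_j$. For $i=j$ this was noted above. The moves $L_1$ and $R_2$ produce the same Dirichlet split of bin $2$ in either order. The moves $L_2$ and $R_1$ take from different bins and both add to bin $2$. It therefore suffices to show that $L_1L_2L_1$ and $L_2L_1L_2$ have the same law, the statement for $R$ being its mirror image.

Put $\alpha:=l_1-l_2$, $\beta:=l_2-l_3$ and $s_i:=r_i-l_1$. Both products are lower triangular stochastic matrices $A$, so they are determined by
\[
\Bigl(A_{22},\ A_{33},\ \frac{A_{31}}{(1-A_{22})(1-A_{33})}\Bigr).
\]
If $(U,U')\sim\Be(s,\alpha)\otimes\Be(s+\alpha,\beta)$, then writing both variables through three independent gamma variables gives
\[
\Bigl(UU',\ \frac{1-U'}{1-UU'}\Bigr)\sim\Be(s,\alpha+\beta)\otimes\Be(\beta,\alpha).
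\]
In $L_1L_2L_1$, bin $2$ keeps the shares $U$ and then $U'$, with $s=s_2$. Bin $3$ keeps an independent share $A_{33}\sim\Be(s_3,\alpha+\beta)$, and $A_{31}=(1-A_{33})(1-U')$. In $L_2L_1L_2$, bin $3$ keeps $U'$ and then $U$, with $s=s_3$. Bin $2$ keeps $A_{22}\sim\Be(s_2,\alpha+\beta)$, and $A_{31}=(1-U')(1-A_{22})$. In both cases the triple has law $\Be(s_2,\alpha+\beta)\otimes\Be(s_3,\alpha+\beta)\otimes\Be(\beta,\alpha)$.
\end{proof}

From now on we reverse the steps of the walk. An \emph{array} consists of column types $\hh_i$ and row types $\vv_j$, $i,j\ge1$, with $\vv_j\succeq\hh_i$, and independent vectors $\omega(i,j)\sim D(\vv_j,\hh_i)$. Under $\pr_{s,s'}$, let $Z(0,0):=1$ and let the ratios
\[
\frac{Z(i-1,0)}{Z(i,0)}\sim B_{\hh_i+s},\qquad \frac{Z(0,j)}{Z(0,j-1)}\sim B_{\vv_j+s'}
\]
be independent of each other and of the environment. For $u\ge(1,1)$, set
\begin{equation}\label{e_rec}
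Z(u):=\omega_1(u)Z(u-e_1)+\omega_2(u)Z(u-e_1-e_2)+\omega_3(u)Z(u-e_2).
\end{equation}

A \emph{front} is a lattice path with steps $e_1$ and $-e_2$ that goes from the vertical axis to the horizontal axis. An edge from $(i-1,j)$ to $(i,j)$ has type $\hh_i$, and an edge from $(i,j)$ to $(i,j-1)$ has type $\vv_j$. The \emph{ratio} of an edge is the value of $Z$ at its start divided by the value at its end. If a front ends at the site $e$, then for the variables on or below it,
\begin{equation}\label{e_tilt}
\frac{d\pr_{s,s'}}{d\pr_{s',s'}}=\frac{Z(e)^{s'-s}}{\ex_{s',s'}Z(e)^{s'-s}} .
\end{equation}
Part (i) of the next lemma is the precise form of [\textbf{A1}].

\begin{lemma}\label{l_array}
{\rm(i)} Under $\pr_{s,s}$, the ratios along any front $\Gamma$ are independent, and an edge of type $\tau$ has ratio distributed as $B_{\tau+s}$. There is a random probability vector $(\nu_y)_{y\in\Gamma}$, independent of these ratios, such that $1/Z(0)=\sum_{y\in\Gamma}\nu_y/Z(y)$.

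{\rm(ii)} Suppose that $\hh_i\succeq\hh_{i+1}$ or $\hh_{i+1}\succeq\hh_i$. Under any $\pr_{s,s'}$, interchanging these two types does not change the law of $(Z(u):u_1\ne i)$. The analogous statement holds for rows.
\end{lemma}

\begin{proof}
(i) This is clear for the front that runs along the axes. Any other front with the same endpoints is reached by adding sites one at a time, and adding a site is a swap. By Lemma~\ref{l_swap}, the new ratios have the stated law and are independent of $(\nu,\check\omega)$. Substituting \eqref{e_rev} gives the new vector $\nu$.

(ii) We may assume that $\hh_i\succeq\hh_{i+1}$. Let $Z^*(j)$ be the result of an extra, independent swap applied to $Z(i-1,j)$, $Z(i,j)$, $Z(i+1,j)$. We claim that, given the values with $u_1<i$, the vector
\[
\bigl(Z(i+1,0),\dots,Z(i+1,j),\ Z^*(j)\bigr)
\]
has the law of $(Z(i+1,0),\dots,Z(i+1,j),Z(i,j))$ in the interchanged array. For $j=0$ this is Lemma~\ref{l_swap}. For the induction step, apply Lemma~\ref{l_YB} to the types $\vv_j,\hh_i,\hh_{i+1}$. It says that adding the sites $(i,j)$, $(i+1,j)$ and then swapping at height $j$ has the same effect as swapping at height $j-1$ and then adding the two sites with interchanged types. This proves the claim. The values with $u_1>i+1$ are obtained from column $i+1$ in the same way in both arrays. The proof for rows is the same, with the axes interchanged.
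\end{proof}

We next estimate the probabilities \eqref{e_P} in the homogeneous model, where $\hh_i=\hh$, $\vv_j=\vv$, and the environment is defined on all of $\Z^2$. Let $p(u,v)$ be the quenched probability that the reversed walk from $u$ visits $\{y:y_1\ge v_1,\ y_2\le v_2\}$. For $v\le u$ it has the law of $P(u-v)$. Put
\[
W(u,v):=\log p(u,v)-K_1(u-v).
\]
The function $p(\cdot,v)$ solves \eqref{e_rec} above height $v_2$. It is nondecreasing along down-right paths, since a swap preserves this property. The Markov property now gives
\begin{equation}\label{e_super}
W(u,v)\ge W(u,y)+W(y,v),\qquad v\le y\le u .
\end{equation}
Since $Z(u)$ is the quenched mean of $Z$ at the point where the walk hits the axes,
\begin{equation}\label{e_comp}
p(u,e_1)\le Z(u)\le\sum_{y\le u,\ y\text{ on the axes}}p(u,y)Z(y).
\end{equation}

Let $H_s(w)$ denote $K_1(w)$ computed at $\theta+s$, so that $H_s(w)=K_1(w)-sK_2(w)+O(s^2|w|)$. For $s,s'>-\theta$ and $w\ge0$,
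\begin{equation}\label{e_mgf}
\ex_{s,s'}Z(w)^{s-s'}=\exp\int_{s'}^{s}H_x(w)\,dx .
\end{equation}
Indeed, use \eqref{e_tilt} with $e=(w_1,0)$. Under $\pr_{s',s'}$, the variables $Z(w)/Z(e)$ and $1/Z(e)$ are products of $w_2$ and $w_1$ independent ratios. If $\rho\sim B_{\tau+s'}$, then $\log\ex\rho^{s-s'}=-\int_{s'}^s\kappa_1(\tau+x)\,dx$, and \eqref{e_mgf} follows.

In what follows, $n$ is large and $\ell:=\log^2n$. An event holds \emph{with high probability} (w.h.p.) if its complement has probability $O(n^{-k})$ for every $k$. Such bounds will be uniform, so we may intersect polynomially many events. The letters $C$ and $\delta$ denote positive constants that do not depend on $n$ and may change from line to line. They can be chosen uniformly for $\theta$ in a compact subset of $(0,\infty)$. We often use the following consequence of Bernstein's inequality: the first $k$ partial sums of independent centred variables with uniformly exponential tails are w.h.p.\ at most $\ell\sqrt k$ in absolute value.

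\begin{lemma}\label{l_bounds}
W.h.p., the following hold for all $v\le u$ in $[-Cn,Cn]^2$.
\begin{itemize}
\item[\rm(i)] $W(u,v)\le C\ell t^{1/3}-\delta K_2(u-v)^2/t$ for all integers $t$ with $\max(1,|u-v|)\le t\le Cn$.
\item[\rm(ii)] If $t:=|u-v|\ge\ell^4$ and $|K_2(u-v)|\le\ell t^{2/3}$, then $W(u,v)\ge-C\ell^5t^{1/3}$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\mu:=t^{-1/3}$.

(i) Let $w:=u-v+e_1$ and $s:=\delta_0K_2(w)/t$, where $\delta_0$ is a small constant. For $x\in[s,s+\mu]$, the expansion of $H_x$ gives
\[
H_x(w)\le K_1(w)-\delta K_2(w)^2/t+Ct^{1/3}.
\]
By \eqref{e_comp} and \eqref{e_mgf}, $\ex\,p(u,v)^\mu\le\exp\int_s^{s+\mu}H_x(w)\,dx$. Markov's inequality gives the claim outside an event of probability $e^{-\ell}$.

(ii) Choose $v^*\ge v$ with $|v^*-v|=t/2+O(1)$ and $K_2(v^*-v)=O(1)$. Then $v^*\le u$. By \eqref{e_mono}, there is a $\theta'$ with $|\theta'-\theta|\le C\ell t^{-1/3}$ and $K_2'(u-v^*)=0$, where primes denote quantities computed at $\theta'$.

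Construct $Z$ with its origin at $v^*$, with $\theta'$ in place of $\theta$, and with $(s,s')=(-\mu,\mu)$. By \eqref{e_mgf}, $\ex Z(u)^{-2\mu}\le C\exp(-2\mu K_1'(u-v^*))$. So, w.h.p.,
\[
\log Z(u)\ge K_1'(u-v^*)-\ell t^{1/3}.
\]
For $y$ on the axes through $v^*$, with $k:=|y-v^*|$, we have w.h.p.
\[
\log Z(y)\le K_1'(y-v^*)+C\mu k+\ell\sqrt k .
\]
By \eqref{e_comp}, some such $y\le u$ satisfies
\[
W'(u,y)\ge-C(\ell t^{1/3}+\mu k+\ell\sqrt k).
\]
On the other hand $|K_2'(u-y)|\ge\delta k$, so part (i) at $\theta'$ gives $W'(u,y)\le C\ell t^{1/3}-\delta k^2/t$. These two bounds force $k\le C\ell^{2/3}t^{2/3}$. Also,
\[
|K_1'(u-y)-K_1(u-y)|\le C|\theta'-\theta|k+C(\theta'-\theta)^2t\le C\ell^2t^{1/3}.
\]
Hence $W(u,y)\ge-C\ell^2t^{1/3}$. For large $n$, the new pair $(y,v)$ satisfies $t/3\le|y-v|\le2t/3$ and $|K_2(y-v)|\le\ell|y-v|^{2/3}$.

W.h.p.\ such a point $y$ exists for every pair $(u,v)$ as in (ii). We may therefore repeat the step until $|y-v|<\ell^4$. At that stage the vertical path gives $W(y,v)\ge-C\ell^5$, because w.h.p.\ $\omega_3\ge e^{-\ell}$ throughout the box. Adding the bounds by \eqref{e_super} proves (ii).
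\end{proof}

Put $\dd:=\sigma^{-3}(\gamma,1)$, so that $K_2(\dd)=0$ and $K_3(\dd)=2$. Let $w_n$ be the componentwise integer part of $n\dd$, and define
\[
\lambda:=n^{-1/4},\qquad Y_n:=\log Z(w_n)-K_1(w_n)\quad\text{under }\pr_{\lambda,-\lambda}.
\]
The next lemma allows us to work with $Y_n$ in place of $\log P$.

\begin{lemma}\label{l_sand}
Let $u_n^\pm=(n\pm k_n^\pm)\dd+O(n^{1/2})$ be lattice points, where $n^{9/10}\le k_n^\pm\le2n^{9/10}$. Then, w.h.p.,
\[
W(w_n,w_n-u_n^-)-C\ell^5n^{3/10}\le Y_n\le W(w_n,w_n-u_n^+)+C\ell^5n^{3/10}.
\]
\end{lemma}

\begin{proof}
By \eqref{e_comp}, $Y_n\ge W(w_n,e_1)-C$. The lower bound follows from \eqref{e_super} and Lemma~\ref{l_bounds}(ii), applied to the pair $(w_n-u_n^-,e_1)$. The same lemma gives $Y_n\ge-C\ell^5n^{1/3}$.

For $y$ on the axes, w.h.p.
\[
\log Z(y)-K_1(y)\le-2\delta\lambda|y|+\ell|y|^{1/2}\le-\delta\lambda|y|+C\ell^2n^{1/4}.
\]
So, by \eqref{e_comp}, $Y_n\le W(w_n,y)-\delta\lambda|y|+C\ell^2n^{1/4}$ for some such $y$. Since $W(w_n,y)\le C\ell n^{1/3}$, this point satisfies $|y|\le C\ell^5n^{7/12}=o(n^{3/5})$. Lemma~\ref{l_bounds}(ii) therefore applies to the pair $(y,w_n-u_n^+)$, and \eqref{e_super} gives the upper bound.
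\end{proof}

We turn to the comparison of different models. Consider arrays whose types belong to a fixed finite set, and write $\pr:=\pr_{\lambda,-\lambda}$ and $\Q:=\pr_{-\lambda,-\lambda}$. The \emph{increment} of an edge of type $\tau$ and ratio $\rho$ is $-\log\rho-\kappa_1(\tau)$. Under $\Q$, the increments along a front $\Gamma$ are independent, with means $O(\lambda)$ and uniformly exponential tails. The conditional law of any set of them given their sum is the same under $\Q$ as under $\pr_{0,0}$.

Let $e$ be the last site of $\Gamma$, and put $h(y):=\log(Z(y)/Z(e))$ and $G:=h(0)$. By Lemma~\ref{l_array}(i) and \eqref{e_tilt},
\[
G=-\log\sum_{y\in\Gamma}\nu_y\exp(-h(y)),\qquad \frac{d\pr}{d\Q}=\Lambda:=\frac{\exp(2\lambda G)}{\ex_\Q\exp(2\lambda G)} .
\]
We use the second formula to extend $\pr$ to the space that carries $\nu$. For fixed $\nu$, $G$ is a concave function of $(h(y))_{y\in\Gamma}$. Its gradient $\pi_y:=\nu_y\exp(G-h(y))$ is a probability vector. For a stretch $V$ of consecutive edges of $\Gamma$, let $\pi(V)$ be the sum of $\pi_y$ over its interior sites.

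\begin{lemma}\label{l_gibbs}
Let $V$ consist of $k\le3\lambda^{-2}$ consecutive edges of $\Gamma$, and let $u$ be its first site.
\begin{itemize}
\item[\rm(i)] The $\pr$-law of the increments in $V$ has a density $\Lambda_V$ with respect to their $\Q$-law, and $\ex_\Q\Lambda_V^2\le C$.
\item[\rm(ii)] Suppose that $k\le3(\lambda\ell)^{-2}$. Let $g$ be a function of the increments in $V$ such that $\ex_\Q g^4\le C$ and $|g|\le A$ w.h.p.\ under $\Q$. Let $\bar g$ be its $\Q$-conditional expectation given their sum. If $\chi$ and $\chi'$ are bounded, then, uniformly in real $x$,
\[
\Bigl|\ex\Bigl[\chi\Bigl(\frac{\log Z(u)-x}{n^{1/3}}\Bigr)(g-\bar g)\Bigr]\Bigr|\le CA\lambda\ell\sqrt k\;\ex\,\pi(V)+O(n^{-2}).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) For a vector $\xi$ of increments in $V$, let $\|\xi\|$ be its largest absolute partial sum. Replacing $\xi$ by $\xi'$ changes each $h(y)$, and hence $G$, by at most $2\|\xi\|+2\|\xi'\|$. The other increments and $\nu$ are independent of $\xi$ under $\Q$. Therefore
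\[
\Lambda_V(\xi)\exp(-4\lambda\|\xi'\|)\le\exp(4\lambda\|\xi\|)\,\Lambda_V(\xi').
\]
Since $\lambda^2k\le3$, Doob's inequality gives $\ex_\Q\exp(8\lambda\|\xi\|)\le C$. Integrating over $\xi'$ yields $\Lambda_V(\xi)\le C\exp(4\lambda\|\xi\|)$, and (i) follows.

(ii) Under $\Q$, resample the increments in $V$ conditionally on their sum, keeping $\nu$ and the other increments. Mark the resulting quantities with a tilde. Only the values $h(y)$ at interior sites of $V$ change. Let $\Delta$ be the largest absolute change. Put $\Psi:=\Lambda\,\chi((h(u)-G-x)/n^{1/3})$. Since $\ex_\Q\tilde\Psi g=\ex_\Q\tilde\Psi\bar g=\ex_\Q\Psi\bar g$, the expectation to be bounded equals $\ex_\Q(\Psi-\tilde\Psi)g$.

By concavity, $|G-\tilde G|\le\Delta\max(\pi(V),\tilde\pi(V))$. W.h.p., $|g|\le A$ and $\Delta\le C\ell\sqrt k$. On this event $\lambda\Delta\le C$, so $\Lambda$ and $\tilde\Lambda$ are comparable. As $n^{-1/3}\le\lambda$, the mean value theorem then gives
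\[
|\Psi-\tilde\Psi|\le C\lambda\ell\sqrt k\,\bigl(\Lambda\pi(V)+\tilde\Lambda\tilde\pi(V)\bigr).
\]
Each term in the bracket has $\Q$-mean $\ex\,\pi(V)$. The exceptional event depends only on the two samples in $V$, so by (i) and H\"older's inequality it contributes $O(n^{-2})$.
\end{proof}

A parameter set $(a,b,c,\theta)$ is the same thing as a quadruple $0<x_1<x_2\le x_3<x_4$, with $\hh=[x_1,x_3]$ and $\vv=[x_2,x_4]$. Take two quadruples that differ in one coordinate. Together they involve three types $\tau_1,\tau_2,\tau_3$. Put $\varepsilon_i:=1$ if $\tau_i$ is a column type and $\varepsilon_i:=-1$ if it is a row type. Each row type is $\succeq$ each column type, and the two types of the same kind are comparable.

Fix a smooth function $\phi$ with compact support. For $\m\in\Z_+^3$, take an array and a site $u$ such that exactly $m_i$ of the first $u_1$ columns and the first $u_2$ rows have type $\tau_i$. Put
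\[
Y(\m):=\log Z(u)-\sum_i\varepsilon_im_i\kappa_1(\tau_i),\qquad F(\m):=\ex\,\phi\bigl(Y(\m)/n^{1/3}\bigr).
\]
By Lemma~\ref{l_array}(ii), $F(\m)$ does not depend on the order of the lines. Let $f_i$ be $\varepsilon_i$ times the $i$th unit vector of $\Z^3$, and let $f_\bullet:=f_1+f_2+f_3$. Moving along an edge of type $\tau_i$ of a front adds $f_i$ to $\m$ and adds the increment of the edge to $Y$. Applying Lemma~\ref{l_gibbs}(i) to stretches of at most $\lambda^{-2}$ edges, we obtain
\begin{equation}\label{e_reg}
|F(\m)-F(\m')|\le Cn^{-1/3}\bigl(|\m-\m'|^{1/2}+\lambda|\m-\m'|\bigr).
\end{equation}
The main estimate gives a much better bound for combinations of lines in which the second and third cumulants cancel.

\begin{lemma}\label{l_key}
Let $\eta_1,\eta_2,\eta_3$ be fixed reals with $\sum_i\eta_i\kappa_2(\tau_i)=\sum_i\eta_i\kappa_3(\tau_i)=0$, and let $J:=\lfloor\lambda^{-2}\rfloor$. Uniformly in $\m$ with $\min_im_i\ge2J$,
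\[
\frac1J\sum_{j=0}^{J-1}\Bigl|\sum_i\eta_i\bigl[F(\m+jf_\bullet+f_i)-F(\m+jf_\bullet)\bigr]\Bigr|\le\ell^Cn^{-13/12}.
\]
\end{lemma}

\begin{proof}
For each $i$, choose an array and a front that passes through sites $u^0,\dots,u^{2J}$, where $u^j$ has counts $\m+jf_\bullet$. Each \emph{period}, from $u^j$ to $u^{j+1}$, consists of one edge of each type and starts with $\tau_i$. We choose the three arrays to differ only in the order of lines within periods. By Lemma~\ref{l_array}(ii), the joint law of the variables $Z(u^j)$ is the same in all three.

Fix $j<J$. Let $S_k$ be the sum of the increments in the $k$ periods that follow $u^j$. Let $\xi_i$ be the increment of type $\tau_i$ in the first of them, and put $\Phi_q:=\phi^{(q)}(Y(\m+jf_\bullet)/n^{1/3})$. In the $i$th array, Taylor's formula and Lemma~\ref{l_gibbs}(i) give
\begin{equation}\label{e_taylor}
F(\m+jf_\bullet+f_i)-F(\m+jf_\bullet)=\sum_{q=1}^3\frac{n^{-q/3}}{q!}\,\ex\,\Phi_q\xi_i^q+O(n^{-4/3}).
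\end{equation}

We will apply Lemma~\ref{l_gibbs}(ii) to the stretch of $k$ periods that follows $u^j$. A site is interior to at most $k$ of these stretches, and $\sum_y\pi_y=1$. Hence the error in that lemma, averaged over $j$, is at most
\begin{equation}\label{e_avg}
CA\ell\lambda^3k^{3/2}+O(n^{-2}).
\end{equation}

First take $k=1$ and $A=\ell^3$. This replaces $\xi_i^q$ in \eqref{e_taylor} by $\ex_\Q(\xi_i^q\,|\,S_1)$ at an average cost of at most $\ell^Cn^{-1/3}\lambda^3=\ell^Cn^{-13/12}$. The resulting terms depend only on $Z(u^j)$ and $Z(u^{j+1})$, so all of them can be computed in the first array. Put
\[
g_k:=\ex_\Q\Bigl(\sum_i\eta_i\xi_i^q\Bigm|S_k\Bigr).
\]
Since $n^{-q/3}\lambda^{4-q}\le n^{-13/12}$, it remains to prove, for $q=1,2,3$, that
\begin{equation}\label{e_goal}
\frac1J\sum_{j<J}|\ex\,\Phi_qg_1|\le\ell^C\lambda^{4-q}.
\end{equation}

We claim that, for $k\le J$, w.h.p.\ under $\Q$,
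\begin{equation}\label{e_ens}
|g_k|\le\ell^Ck^{-(4-q)/2}.
\end{equation}
By Jensen's inequality, the $L^p(\Q)$ norm of $g_k$ is at most $Cp^3$ for all $p\ge1$. So $|g_k|\le\ell^4$ w.h.p., which proves \eqref{e_ens} for $k\le\ell^4$.

For larger $k$, let $N_i(\zeta):=\ex_{0,0}\exp(\zeta\xi_i)$ and $N:=N_1N_2N_3$, for $\zeta$ in a fixed narrow strip around the imaginary axis. Put
\[
\hat g(\zeta):=\ex_{0,0}\Bigl[\exp(\zeta S_1)\sum_i\eta_i\xi_i^q\Bigr]=N(\zeta)\sum_i\eta_i\frac{N_i^{(q)}(\zeta)}{N_i(\zeta)} .
\]
Near zero, $N_i^{(q)}/N_i$ equals $\kappa_2\zeta+\kappa_3\zeta^2/2+O(\zeta^3)$ for $q=1$, $\kappa_2+\kappa_3\zeta+O(\zeta^2)$ for $q=2$, and $\kappa_3+O(\zeta)$ for $q=3$, the cumulants being those of $\tau_i$. As $\hat g$ is bounded in the strip, the assumptions on $\eta$ give $|\hat g(\zeta)|\le C|\zeta|^{4-q}$ there.

W.h.p.\ $|S_k|\le C\ell\sqrt k$. On this event there is a real $s$ with $kN'(s)/N(s)=S_k$ and $|s|\le C\ell/\sqrt k$. Fourier inversion along the line $\operatorname{Re}\zeta=s$ gives
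\[
g_k=\frac{\int\hat g(\zeta)N(\zeta)^{k-1}\exp(-\zeta S_k)\,d\zeta}{\int N(\zeta)^k\exp(-\zeta S_k)\,d\zeta}.
\]
Uniformly in small $s$, one has $|N(s+\mathrm it)/N(s)|\le(1+\delta t^2)^{-\delta}$. For bounded $t$ this holds because $S_1$ has a density and positive variance, and for large $t$ it follows from Stirling's formula. Divide both integrals by $N(s)^k\exp(-sS_k)$. The numerator then has modulus at most $Ck^{-1/2}(\ell/\sqrt k)^{4-q}$. The modulus of the denominator is $2\pi$ times the density of the tilted sum at its mean, which is at least $\delta k^{-1/2}$ by the local limit theorem. This proves \eqref{e_ens}.

Let $k_*$ be the largest power of two not exceeding $J/\ell^2$. We have $\ex_\Q(g_k\,|\,S_{2k})=g_{2k}$. By \eqref{e_avg} and \eqref{e_ens}, for $k=1,2,4,\dots,k_*/2$,
\[
\frac1J\sum_{j<J}|\ex\,\Phi_q(g_k-g_{2k})|\le\ell^C\lambda^3k^{(q-1)/2}\le\ell^C\lambda^{4-q}.
\]
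Finally, \eqref{e_ens} and Lemma~\ref{l_gibbs}(i) give $\ex|g_{k_*}|\le\ell^C\lambda^{4-q}$. Adding these $O(\log n)$ bounds proves \eqref{e_goal}.
\end{proof}

\begin{proposition}\label{p_inv}
Let $Y_n^0$ and $Y_n^1$ be the variables $Y_n$ for any two parameter sets $(a,b,c,\theta)$. For every smooth $\phi$ with compact support,
\[
\ex\,\phi(Y_n^0/n^{1/3})-\ex\,\phi(Y_n^1/n^{1/3})\to0 .
\]
\end{proposition}

\begin{proof}
In each of the two quadruples, lower $x_1$ and then $x_2$ to the smaller of their two values. Then raise $x_4$ and then $x_3$ to the larger of their two values. This joins both quadruples to a common one through admissible quadruples. So we may assume that they differ in one coordinate.

The two expectations are then $F(\m^0)$ and $F(\m^1)$, where $\m^0$ and $\m^1$ are the counts at the two sites $w_n$. Both models have $K_2(\dd)=0$ and $K_3(\dd)=2$. Hence
\[
\beta_i:=\varepsilon_i(m_i^1-m_i^0)=n\eta_i+O(1),
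\]
with $\eta$ as in Lemma~\ref{l_key}.

Let $\beta:=1+\max_i|\beta_i|$. For $t\in[0,1]$, let $\Pi_i(t)$ be Poisson with mean $\beta+t\beta_i$, and let $U$ be uniform on $\{0,\dots,J-1\}$, all four variables being independent. Put
\[
M(t):=\m^0+\lfloor\ell J\rfloor(1,1,1)+\sum_i(\Pi_i(t)-\beta)f_i,\qquad \bar F(t):=\ex F(M(t)+Uf_\bullet),
\]
where $F:=0$ outside $\Z_+^3$. The mean of $M(t)$ is $(1-t)\m^0+t\m^1+\lfloor\ell J\rfloor(1,1,1)$, and its coordinates have variance $O(n)=O(J^2)$. So w.h.p.\ they are all at least $2J$. By \eqref{e_reg}, $\bar F(0)-F(\m^0)$ and $\bar F(1)-F(\m^1)$ are $O(\ell n^{-1/12})$. Differentiating the Poisson weights gives
\[
\bar F'(t)=\ex\sum_i\beta_i\bigl[F(M(t)+Uf_\bullet+f_i)-F(M(t)+Uf_\bullet)\bigr].
\]
By Lemma~\ref{l_key}, the part $n\eta_i$ of $\beta_i$ contributes at most $\ell^Cn^{-1/12}$. By \eqref{e_reg}, the bounded remainder contributes $O(n^{-1/3})$. Both bounds are uniform in $t$, and the proposition follows.
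\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_main}]
(i) We have $K_2(m_n,n)=O(n^{1/2})$. So the claim follows from Lemma~\ref{l_bounds} and the Borel--Cantelli lemma.

(ii) First let $(a,b,c,\theta)=(1,0,1,1/4)$, so that $\dd=\frac5{256}(1,25)$. In Lemma~\ref{l_sand}, take $u_n^\pm$ to be integer multiples of $(1,25)$. By Theorem~\ref{t_BC}, both bounds in that lemma, divided by $n^{1/3}$, converge in law to $\TW$. Hence $Y_n/n^{1/3}\Rightarrow\TW$. By Proposition~\ref{p_inv}, the same is true for every parameter set.

Now fix any parameter set and put $t:=\sigma^3n$, so that $(m_n,n)=t\dd+O(t^{1/2})$. Let $n_\pm:=\lfloor t\pm\frac32t^{9/10}\rfloor$. In Lemma~\ref{l_sand}, the point $(m_n,n)$ can serve both as $u^+_{n_-}$ and as $u^-_{n_+}$. Up to shifts $o(n^{1/3})$ and events of vanishing probability, $\log P(m_n,n)-K_1(m_n,n)$ is therefore stochastically between $Y_{n_-}$ and $Y_{n_+}$. Since $n_\pm^{1/3}\sim\sigma n^{1/3}$, the theorem follows.
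\end{proof}

\section{Examples and Applications}\label{S_app}

\subsection{A random exchange model}

Consider the following version on $\Z$ of the exchange model in \cite[Section 4.1]{McK}. Initially bin $0$ holds one unit of a commodity and the other bins are empty. At time $t\ge1$, for every $k\equiv t\pmod 2$, the contents of bins $k$ and $k+1$ are multiplied on the right by an independent copy of \eqref{e_X}. Let $q_t(k)$ be the total amount held at time $t$ by the bins with labels at most $k$. For $k\equiv t\pmod 2$,
\[
q_t(k)=\omega_1q_{t-1}(k-1)+\omega_2q_{t-2}(k)+\omega_3q_{t-1}(k+1),
\]
where $q_{-1}:=q_0$. Thus $q_{i+j}(i-j)$ and $p((i,j),0)$ solve the same recursion, and they agree for $i+j\in\{-1,0\}$. So $q_{m+n}(m-n)$ has the law of $P(m,n)$. Theorem~\ref{t_main}(ii) therefore describes the amount of the commodity that travels at an atypical speed.

\begin{example}
Let $\omega$ be uniform on the simplex, so that $a=b=c=1$. Then
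\[
\frac{\kappa_k(\hh)}{(k-1)!}=\frac1{\theta^k}+\frac1{(\theta+1)^k},\qquad \frac{\kappa_k(\vv)}{(k-1)!}=\frac1{(\theta+1)^k}+\frac1{(\theta+2)^k},
\]
and $\gamma$, $I$ and $\sigma^3$ are rational functions of $\theta$. For $\theta=1$ we get $\gamma=13/45$ and
\[
\frac{\log P(13n,45n)+18n}{(22n/3)^{1/3}}\Rightarrow\TW .
\]
\end{example}

\begin{example}
For $b=0$ the rows of \eqref{e_X} coincide, and we recover the beta random walk. The Tracy--Widom limit was proved in \cite{OPR} for $\theta<\min(0.5,\,0.72c)$, and was expected for all $\theta>0$ in \cite[Remark 1.16]{BC}. This is the boundary case $b=0$ of Theorem~\ref{t_main}.
\end{example}

\subsection{The extreme walker}

The next statement is the three-step counterpart of \cite[Corollary 5.8]{BC}, and it is deduced in the same way.

\begin{corollary}
Under the assumptions of Theorem~\ref{t_main}, start $N_n:=\lfloor\exp(In)\rfloor$ walkers at the origin, conditionally independent given the environment. Let $M_n$ be the least abscissa at which one of them reaches height $n$. Under the joint law of the environment and the walkers,
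\[
\frac{\kappa_1(\hh)\,(\gamma n-M_n)}{\sigma n^{1/3}}\Rightarrow\TW .
\]
\end{corollary}

\begin{proof}
Fix a real $x$ and put $m_n:=\lfloor\gamma n-x\sigma n^{1/3}/\kappa_1(\hh)\rfloor$. By Theorem~\ref{t_main}(ii),
\[
\log\bigl(N_nP(m_n,n)\bigr)=\sigma n^{1/3}(\chi_n-x)+O(1),\qquad\text{where }\chi_n\Rightarrow\TW .
\]
Since $\TW$ is continuous, $\pr(M_n>m_n)=\ex(1-P(m_n,n))^{N_n}\to\TW(x)$.
\end{proof}

\end{document}
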